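\documentclass[aps,prl,twocolumn,10pt]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\ev}[2]{\langle #1|#2|#1\rangle}
\newcommand{\Scr}{\chi^{(k)}_{\mathcal{S}_\rho}}
\newcommand{\App}{A^{(k)}_\rho}

\begin{document}

\title{Scrooge moments from integration by parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
McGinley and Schuster proved that the low moments of the Scrooge ensemble of a
highly mixed state $\rho$ are close, in relative error, to $\rho^{\otimes k}$
times a sum of permutations. We give a short, self-contained proof of their
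theorem in which the only analytic tool is Gaussian integration by parts. The
proof also sharpens the result. For any finite-dimensional $\rho$ with largest
eigenvalue $\lambda$, and any $k$ with $k(k-1)\lambda\le1$, the relative error
of the $k$-th moment is at most $k(k-1)\lambda$, in place of the earlier
$\mathcal{O}(k^2\sqrt{\lambda})$. For every such $\rho$ and $k$, this is optimal
to within a factor of three.
\end{abstract}

\maketitle

A random state is a useful model of a complex quantum system only if averages
over it can be computed. For Haar-random states they can, because every moment
is a multiple of a sum of permutations. When the mean state is constrained to be
a given density matrix $\rho$, the natural model is the Scrooge
ensemble~\cite{Jozsa,Goldstein}, which has been used to describe chaotic
dynamics, post-measurement states, and shallow random
circuits~\cite{Mark,Mok,Liu}. Its moments are harder to handle, since
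normalizing the states puts a random quantity in the denominator.

Following a proposal of Mark \emph{et al.}~\cite{Mark} for the second moment,
McGinley and Schuster~\cite{MS} showed that this denominator can be dropped at
the cost of a small relative error when $\rho$ is highly mixed. Their results on
subsystems, sampling, and complexity build on this theorem. Its proof, however,
is a substantial piece of analysis. The density of the denominator is identified
as a spline, Schur convexity of divided differences reduces the problem to a
flat spectrum, and a tail bound for the beta distribution is combined with
H\"older's inequality and Haar moments of order $2k$.

In this work, we show that the distribution of the denominator need not be
studied at all. We make two contributions, both for finite-dimensional systems.

First, we remove the denominator one power at a time. Integration by parts gives
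an exact formula for the effect of each step, and the theorem of Ref.~\cite{MS}
follows from the fact that $\ev{\psi}{\rho}$ never exceeds the largest
eigenvalue $\lambda$ of $\rho$. The resulting error is $k(k-1)\lambda$, whenever
this number is at most one (Theorem~\ref{thm:main}).

Second, the same formula shows that in this range the error is at least one
third of $k(k-1)\lambda$, whatever the spectrum of $\rho$
(Theorem~\ref{thm:sharp}).

\emph{Background.}---Let $\rho$ be a density matrix on $\mathbb{C}^d$. Its
largest eigenvalue is $\lambda=2^{-S_\infty(\rho)}$, where $S_\infty$ is the
min-entropy. To construct the Scrooge ensemble $\mathcal{S}_\rho$, one reweights
the Haar measure on unit vectors $\ket{\phi}$ by $d\ev{\phi}{\rho}$ and outputs
$\ket{\psi_\phi}=\sqrt{\rho}\ket{\phi}/\sqrt{\ev{\phi}{\rho}}$~\cite{Jozsa}. We
wish to compare its $k$-th moment,
\begin{equation}\label{eq:def}
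\Scr=\E_{\phi\sim\mathrm{Haar}}\Big[d\ev{\phi}{\rho}\,
\proj{\psi_\phi}^{\otimes k}\Big],
\end{equation}
with the operator
\begin{equation}
\App=\rho^{\otimes k}\sum_{\pi\in S_k}\pi ,
\end{equation}
where $\pi$ permutes the $k$ copies. We write $X\preceq Y$ when $Y-X$ is
positive semi-definite, and measure errors as in Refs.~\cite{BHH,MS}.

\begin{definition}
An operator $X$ approximates $Y$ to relative error $\varepsilon$ if
$(1-\varepsilon)X\preceq Y\preceq(1+\varepsilon)X$.
\end{definition}

Theorem~1 of Ref.~\cite{MS} states that, for $k\le2^{S_\infty(\rho)/3-1}$, the
operator $\App$ approximates $\Scr$ to relative error
$\mathcal{O}(k^2 2^{-S_\infty(\rho)/2})$. Two later works address the same
comparison. Mok \emph{et al.}~\cite{Mok} obtain a relative error
$\mathcal{O}(4^kk\|\rho\|_2)$ for $k^2\|\rho\|_2\ll1$, which is controlled by
the purity but exponential in $k$. Wu \emph{et al.}~\cite{Wu} exploit
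concentration of the denominator to add polynomial corrections to the formula,
and reach much smaller errors for the corrected operator.

An older precedent is Reimann's calculation of the second
moment~\cite{Reimann}. He writes the denominator as a Laplace integral, bounds
the resulting determinant by an extremal spectrum, and evaluates the remaining
integral. His estimates, stated for $\lambda<1/3$, contain the upper bound
$\chi^{(2)}_{\mathcal{S}_\rho}\preceq(1-\lambda)^{-1}A^{(2)}_\rho$. They also
feature the products of factors $1-j\lambda$ that appear in our proof. Explicit
matrix elements for general $k$ are given in Ref.~\cite{Mark}. The argument below
needs no auxiliary integral, determinant, or comparison of spectra.

\emph{The moment formula.}---Our main result is the following form of the
theorem of McGinley and Schuster.

\begin{theorem}\label{thm:main}
Let $\rho$ be a finite-dimensional density matrix, and let $k\ge1$ be an integer
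such that
\begin{equation}
\delta:=k(k-1)\,2^{-S_\infty(\rho)}\le1 .
\end{equation}
Then
\begin{equation}\label{eq:main}
(1-\delta)\App\preceq\Scr\preceq(1+\delta)\App .
\end{equation}
Conversely, $\Scr$ approximates $\App$ to relative error $2\delta$.
\end{theorem}

\noindent This contains the original statement. Indeed, if
$k\le2^{S_\infty(\rho)/3-1}$, then $\delta\le\lambda^{1/3}/4<1$, so the theorem
applies, and $\delta\le k^22^{-S_\infty(\rho)}\le k^22^{-S_\infty(\rho)/2}$.

The proof uses the Gaussian description of the Scrooge ensemble due to Goldstein
\emph{et al.}~\cite{Goldstein}. Let $\ket{g}$ be a complex Gaussian vector with
covariance $\rho$, and let $\ket{\psi}=\ket{g}/\|g\|$. The operators
$W_s=\E[\|g\|^{2s}\proj{\psi}^{\otimes k}]$ interpolate between $W_1=\Scr$ and
$W_k=\App$. Integrating by parts expresses $W_{s+1}-W_s$ as a difference of two
positive operators, one at most $k\lambda W_s$ and the other at most
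$(k-s)\lambda W_s$. Each of the $k-1$ steps therefore costs a relative error of
at most $k\lambda$. The complete proof is in the Supplementary Material.

The technique is classical. Gaussian integration by parts against inverse powers
of the norm is familiar from the work of Stein~\cite{Stein}, and combining it
with homogeneity is a standard source of moment recursions (see
Ref.~\cite{Gaunt} for a recent example). What we add is its application to the
operators $W_s$. Because the identity holds between operators, it controls all
$k$-copy test vectors at once, and no H\"older inequality is needed to separate
the denominator from the test vector.

\emph{Optimality of the error.}---Evaluating the same identity on a single
vector gives a converse.

\begin{theorem}\label{thm:sharp}
Let $\rho$ be a finite-dimensional density matrix, let $k\ge1$ be any integer,
and set $\delta=k(k-1)2^{-S_\infty(\rho)}$. If either of $\App$ and $\Scr$
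approximates the other to relative error $\varepsilon$, then
$\varepsilon\ge\delta/(2+\delta)$.
\end{theorem}

\noindent For $\delta\le1$, the smallest error that can be used in
Eq.~\eqref{eq:main} thus lies between $\delta/3$ and $\delta$. For $\delta>1$ it
exceeds $1/3$. The min-entropy is therefore the right measure of mixedness for
this approximation, state by state.

\emph{Outlook.}---Theorem~\ref{thm:main} can replace its predecessor wherever
the latter is used. For example, if $\delta\le1$, then for any unit vector
$\ket{x}$ the moment
$\E_{\psi\sim\mathcal{S}_\rho}|\langle x|\psi\rangle|^{2k}$ equals its
Porter-Thomas value $k!\ev{x}{\rho}^k$ to relative error $\delta$. This supplies
a proof of the rate $\mathcal{O}(k^22^{-S_\infty(\rho)})$ quoted for these
moments in the supplement of Ref.~\cite{MS}. Since our recursion is exact, it is
natural to ask whether further integrations by parts also give a short route to
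higher-order approximations like those of Ref.~\cite{Wu}.

\onecolumngrid
\newpage
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\theHequation}{S\arabic{equation}}

{\centering\large\bfseries
Supplementary Material: Scrooge moments from integration by parts\par}

\section{An elementary proof of the moment formula}

In this section we prove Theorem~\ref{thm:main}. We first write both operators
as Gaussian averages, then derive the recursion that connects them, and finally
iterate it.

\subsection{Gaussian form of the two operators}

Let $\lambda=\lambda_1\ge\dots\ge\lambda_m>0$ be the nonzero eigenvalues of
$\rho$, with orthonormal eigenvectors $\ket{1},\dots,\ket{m}$. Take a standard
complex Gaussian vector $\ket{z}\in\mathbb{C}^d$ and set
$\ket{g}=\sqrt{\rho}\ket{z}=\sum_{i=1}^m g_i\ket{i}$. The coordinates $g_i$ have
joint density proportional to $\exp(-\sum_i|g_i|^2/\lambda_i)$.

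Let $\partial_i=\partial/\partial g_i$ be the Wirtinger derivative, so that
$\partial_ig_j=\delta_{ij}$ and $\partial_i\bar g_j=0$. Applying $\partial_i$ to
the density multiplies it by $-\bar g_i/\lambda_i$. Integration by parts
therefore gives
\begin{equation}\label{eq:ibp}
\E[\bar g_i f]=\lambda_i\,\E[\partial_if]
\end{equation}
for any scalar- or operator-valued $C^1$ function $f$ on
$\mathbb{C}^m\cong\mathbb{R}^{2m}$ that grows at most polynomially, together
with its first derivatives.

Write $R=\langle g|g\rangle$ and $\ket{\psi}=\ket{g}/\sqrt{R}$. For
$s=1,\dots,k$, define the positive semi-definite operators
\begin{equation}
F_s=R^{s}\proj{\psi}^{\otimes k}=R^{s-k}\proj{g}^{\otimes k},
\qquad W_s=\E[F_s].
\end{equation}
The two ends of this family are
\begin{equation}\label{eq:ends}
W_1=\Scr,\qquad W_k=\App .
\end{equation}
For the first, write $\ket{z}=\|z\|\ket{\phi}$, where $\ket{\phi}$ is
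Haar-random and independent of $\|z\|$. Then $\psi=\psi_\phi$ and
$R=\|z\|^2\ev{\phi}{\rho}$, and $\E\|z\|^2=d$ gives Eq.~\eqref{eq:def}. The
second is Wick's formula. Using Eq.~\eqref{eq:ibp} once for each conjugated
factor, we find
\begin{equation*}
\E[g_{i_1}\cdots g_{i_k}\,\bar g_{j_1}\cdots\bar g_{j_k}]
=\lambda_{j_1}\cdots\lambda_{j_k}\,
\partial_{j_1}\cdots\partial_{j_k}(g_{i_1}\cdots g_{i_k})
=\lambda_{j_1}\cdots\lambda_{j_k}\sum_{\pi\in S_k}\prod_{a=1}^k
\delta_{i_a,j_{\pi(a)}},
\end{equation*}
which are the matrix elements of $\App$.

\subsection{Raising the power of the norm}

Let $K=\sum_{a=1}^k I^{\otimes(a-1)}\otimes\rho\otimes I^{\otimes(k-a)}$, whose
eigenvalues lie in $[0,k\lambda]$, and let $V_s=\E[\ev{\psi}{\rho}F_s]$.

\begin{lemma}\label{lem:rec}
For $1\le s\le k-1$,
\begin{equation}\label{eq:rec}
W_{s+1}=W_s+KW_s-(k-s)V_s,
\qquad\text{where}\qquad
0\preceq KW_s\preceq k\lambda W_s,\quad 0\preceq V_s\preceq\lambda W_s .
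\end{equation}
\end{lemma}

\begin{proof}
The function $F_s$ is smooth for $g\neq0$ and homogeneous of degree $2s\ge2$.
With $F_s(0)=0$ it is therefore $C^1$ everywhere, with polynomial growth, and
Eq.~\eqref{eq:ibp} applies to $f=g_iF_s$. Since
$F_{s+1}=\sum_i\bar g_ig_iF_s$ and $\sum_i\lambda_i=1$,
\begin{equation*}
W_{s+1}=\sum_i\lambda_i\,\E[\partial_i(g_iF_s)]=W_s+\E[DF_s],
\qquad D:=\sum_i\lambda_ig_i\partial_i .
\end{equation*}
Now $D\ket{g}=\rho\ket{g}$ and $D\bra{g}=0$. By the product rule,
$D(\proj{g}^{\otimes k})=K\proj{g}^{\otimes k}$ and
$DR=\ev{g}{\rho}=R\ev{\psi}{\rho}$, so that
\begin{equation*}
DF_s=D\big(R^{s-k}\proj{g}^{\otimes k}\big)=KF_s-(k-s)\ev{\psi}{\rho}F_s .
\end{equation*}
Taking expectations gives the identity in Eq.~\eqref{eq:rec}.

The bounds on $V_s$ hold because $0\le\ev{\psi}{\rho}\le\lambda$ and
$F_s\succeq0$. All terms of the identity other than $KW_s$ are Hermitian, so
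$KW_s$ is Hermitian too, which means that $K$ commutes with $W_s$. Hence
$KW_s=W_s^{1/2}KW_s^{1/2}$ lies between $0$ and $k\lambda W_s$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}: From the exact to the approximate moment}

By Lemma~\ref{lem:rec},
\begin{equation*}
\big(1-(k-s)\lambda\big)W_s\preceq W_{s+1}\preceq(1+k\lambda)W_s
\qquad(1\le s\le k-1).
\end{equation*}
The scalar factors are non-negative, since $(k-1)\lambda\le\delta\le1$. We may
therefore chain these inequalities, and Eq.~\eqref{eq:ends} gives
\begin{equation}\label{eq:chain}
\Big[\prod_{j=1}^{k-1}(1-j\lambda)\Big]\Scr\preceq\App\preceq
(1+k\lambda)^{k-1}\Scr .
\end{equation}
The factor on the left is at least $1-\sum_{j=1}^{k-1}j\lambda=1-\delta/2$, and
the factor on the right is at most $e^{\delta}$. For $0\le\delta\le1$ we have
$e^{-\delta}\ge1-\delta$ and $(1-\delta/2)^{-1}\le1+\delta$, which proves
Eq.~\eqref{eq:main}. The converse statement follows from
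Eq.~\eqref{eq:chain} and $e^\delta\le1+2\delta$. \qed

\section{A matching lower bound on the error}

\subsection{Proof of Theorem~\ref{thm:sharp}: Testing on the top eigenvector}

Lemma~\ref{lem:rec} makes no assumption on $\delta$. Let
$\ket{v}=\ket{1}^{\otimes k}$ and $w_s=\ev{v}{W_s}$. Since
$K\ket{v}=k\lambda\ket{v}$, Eq.~\eqref{eq:rec} gives
\begin{equation*}
w_{s+1}\ge(1+k\lambda)w_s-(k-s)\lambda w_s=(1+s\lambda)w_s ,
\end{equation*}
and hence
\begin{equation}
w_k\ge w_1\prod_{s=1}^{k-1}(1+s\lambda)\ge(1+\delta/2)\,w_1 .
\end{equation}
By Eq.~\eqref{eq:ends}, $w_k=k!\lambda^k>0$, and so
$w_1/w_k\le2/(2+\delta)$. If $(1-\varepsilon)\App\preceq\Scr$, then
$1-\varepsilon\le w_1/w_k$, so $\varepsilon\ge\delta/(2+\delta)$. If instead
$\App\preceq(1+\varepsilon)\Scr$, then $1\le(1+\varepsilon)w_1/w_k$, so
$\varepsilon\ge\delta/2\ge\delta/(2+\delta)$. \qed

\end{document}
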